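# On the Worst Case of the Converge From Below and Hoffman-Karp Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that Condon's Converge From Below algorithm takes $2^{\Theta(n)}$ iterations in the worst case on stopping simple stochastic games with $n$ nodes. Here $n$ counts all nodes, including the fair coin tosses. We prove the same for the Hoffman-Karp algorithm from a worst-case initial strategy, for which earlier constructions give $2^{\Omega(\sqrt n)}$. In both examples two nodes meet every cycle, and the Hoffman-Karp example has no min nodes. Finally, for stopping games with $r$ coin tosses and no min nodes, we lower the upper bound for the Hoffman-Karp algorithm from $2^r$ to $2^{r/2}$, up to polynomial factors.

## 1 Introduction

This paper concerns the worst case of two algorithms for simple stochastic games. The first is the Converge From Below algorithm of Condon [4], which accelerates successive approximation by linear programming. Condon proved that it halts within $2^{O(n)}$ iterations on a stopping game with $n$ nodes, and asked whether it runs in polynomial time. The second is the strategy improvement algorithm of Hoffman and Karp [8], which is Howard's policy iteration [10] when there are no min nodes.

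Our main result is that Condon's bound is tight, apart from the constant in the exponent. We construct games with $O(m)$ nodes on which each algorithm needs more than $2^m$ iterations, even to come within an additive error below $1/4$. For the Hoffman-Karp algorithm we specify the initial strategy. The games become acyclic when two nodes are deleted.

The difficulty lies in the size of the games. The known examples on which policy iteration takes $2^m$ iterations use $\Omega(m)$ numbers of $\Omega(m)$ bits each. A simple stochastic game must build its numbers from fair coins, so these examples become games of at least quadratic size. Our example shares a constant number of long coin networks among all the bits of a counter. It also raises the lower bound for Howard's algorithm on discounted Markov decision processes of encoding length $\ell$ from $2^{\Omega(\sqrt{\ell})}$ to $2^{\Omega(\ell/\log \ell)}$.

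Sections 1.1 and 1.2 give the definitions and the algorithms, and Section 1.3 reviews earlier work. The lower bounds are proved in Section 2. Section 3 gives two upper bounds, which limit how far the example without min nodes can be improved. Section 4 lists open problems.

### 1.1 Definitions and Basic Properties

A *simple stochastic game (SSG)* is a directed graph with a 0-sink, a 1-sink and a start node. Every node other than the sinks is a max, min or average node and has two children. A token moves from a max or min node to the child chosen by the corresponding player, and from an average node to a uniformly random child. The players maximize and minimize the probability of reaching the 1-sink. All our games are *stopping*: under every pair of strategies, every node has a path to a sink.

A vector $\bar v$, with entries 0 and 1 at the respective sinks, is *stable at* a max, min or average node if its entry there is the maximum, minimum or mean of the entries at the children. A stopping game has exactly one vector that is stable at every node, namely the vector of optimal values [3].

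A *one-player game* is a stopping SSG without min nodes. A *strategy* $\sigma$ gives each max node a probability distribution on its children. It is *pure* if each distribution is concentrated on one child. Let $\bar v_\sigma$ be the vector of probabilities of reaching the 1-sink under $\sigma$. It is at most the optimal value vector, and $\sigma$ is *optimal* if they are equal. On the non-sink nodes, $\bar v_\sigma$ is the unique solution of $\bar v=Q_\sigma\bar v+\bar b_\sigma$. Here $Q_\sigma$ is the transition matrix on those nodes, which has spectral radius less than 1, and $\bar b_\sigma$ lists the probabilities of moving directly to the 1-sink.

We call $\sigma'$ *greedy for* $\sigma$ if, at every max node whose children have different values in $\bar v_\sigma$, it chooses the larger child with probability 1. Ties may be resolved in any way. A *greedy run* is a sequence $\sigma_0,\sigma_1,\ldots$ in which each strategy is greedy for the previous one. We use two standard facts.

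**Lemma 1** *If $\sigma'$ is greedy for $\sigma$, then $\bar v_{\sigma'}\ge Q_\pi\bar v_\sigma+\bar b_\pi$ for every strategy $\pi$. In particular, $\bar v_{\sigma'}\ge\bar v_\sigma$.*

*Proof.* The vector $\bar w=Q_{\sigma'}\bar v_\sigma+\bar b_{\sigma'}$ is at least $Q_\pi\bar v_\sigma+\bar b_\pi$ for every $\pi$. Taking $\pi=\sigma$ gives $\bar w\ge \bar v_\sigma$. Hence $\bar v_{\sigma'}-\bar v_\sigma=(I-Q_{\sigma'})^{-1}(\bar w-\bar v_\sigma)\ge\bar w-\bar v_\sigma$. $\square$

The same proof applies if the game has further sinks with arbitrary values.

**Lemma 2** *Let $\sigma$ be a pure strategy of a one-player game with $n$ nodes, $r$ of them average nodes. Let $\Delta=\det(I-Q_\sigma)$. Then $2^{-r}\le\Delta\le1$, every entry of $\bar v_\sigma$ is an integer multiple of $1/(2^r\Delta)$, and from any node the expected time to reach a sink is at most $n/\Delta$.*

*Proof.* We have $\Delta=\exp(-\sum_{k\ge1}\operatorname{tr}(Q_\sigma^k)/k)\in(0,1]$. For the same reason, every principal minor of $I-Q_\sigma$ is in $(0,1]$. Doubling the equations of the average nodes gives an integer system with determinant $2^r\Delta$. This and Cramer's rule prove the first two assertions. The expected number of visits to a node $y$ is largest when the token starts at $y$. It then equals a principal minor divided by $\Delta$, so it is at most $1/\Delta$. $\square$

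### 1.2 The Algorithms

We need the Hoffman-Karp algorithm only for one-player games. There it produces a greedy run of pure strategies.

> **algorithm** Hoffman-Karp (one player)
>
> start with a pure strategy $\sigma$
>
> **repeat**
>> simultaneously switch every max node whose unchosen child has the strictly larger value in $\bar v_\sigma$
>
> **until** $\bar v_\sigma$ is stable

In the next algorithm, to *complete* an assignment of values to the min nodes means to extend it to the unique vector that is stable at all max and average nodes.

> **algorithm** Converge From Below
>
> assign 0 to all min nodes and complete this assignment to $\bar v$
>
> **repeat**
>> let $\sigma$ send each max node to its larger child in $\bar v$, splitting evenly on a tie
>>
>> compute the optimal value vector $\bar x$ of the game in which the max nodes must follow $\sigma$
>>
>> restrict $\bar x$ to the min nodes and complete it to a new $\bar v$
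>
> **until** $\bar v$ is stable

Condon defines $\bar x$ by a linear program, and shows in [4, Section 3.2] that its solution is the vector described here.

### 1.3 Previous Work

Melekopoglou and Condon [13] proved exponential lower bounds for several rules that switch one node at a time. For the rule that switches all nodes, Friedmann [7] proved a lower bound for parity games and transferred it to SSGs. Fearnley [5] and Hollanders, Delvenne and Jungers [9] obtained lower bounds for Markov decision processes.

The strongest bound we know is due to Zhong and Ye [17]. Their deterministic processes have $N$ states, two actions per state and encoding length $O(N^2)$, and need $2^{\Omega(N)}$ iterations. The standard translation into coin tosses [18] yields SSGs with $n=O(N^2)$ nodes, and hence the bound $2^{\Omega(\sqrt n)}$. With rewards of constant bit length, they obtain $\exp(\Omega((N/\log N)^{1/4}))$. For deterministic two-action processes with such rewards there is a subexponential upper bound, due to Mukherjee and Kalyanakrishnan [14]. Corollary 1 below shows that this upper bound does not extend to processes with fair coins.

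Auger, Badin de Montjoye and Strozecki [1] placed Converge From Below in a general class of strategy improvement algorithms. They bounded the number of iterations for the whole class by $2^r$ times a polynomial, where $r$ is the number of average nodes. We know of no published lower bound for Converge From Below.

Games in which a fixed number of nodes meet every cycle can be solved in polynomial time [2]. Madani [12] obtained polynomial bounds for forms of policy iteration when one state meets every cycle. A quasipolynomial algorithm covering all SSGs has recently been announced [15]. Our lower bounds therefore concern the two algorithms, and not the difficulty of the problem.

Three ingredients of our construction have precedents. Two halves that take turns appear in Fearnley and Savani [6] and in [17]. Chains that switch one node per iteration go back to Friedmann's deceleration lane [7]. Our decoder is a Gray code network of the same type as the examples in [13]. The new ingredient is that the two halves communicate only through one value each. Each half recovers the whole counter from the other's value, with a constant number of nodes per bit and in a constant number of iterations.

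## 2 Lower Bounds

Sections 2.1 to 2.3 prove the following theorem. Section 2.4 transfers it to Converge From Below.

**Theorem 1** *For every $m\ge2$ there is a one-player game $G_m$ with $O(m)$ nodes, two of which meet every cycle, and a pure strategy $\sigma_0$, such that every greedy run $\sigma_0,\sigma_1,\ldots$ has the following properties.*

*(i) The strategy $\sigma_i$ is not optimal for $i<8(2^m-1)$.*

*(ii) For $i\le2^{m+1}$, the value of the start node under $\sigma_i$ is at least $1/4$ below its optimal value.*

The game has two *sides*, numbered 0 and 1, each with a node called its *hub*. Put

$$\delta=2^{-m},\qquad \eta=\delta/256,\qquad a_j=\tfrac12+\tfrac{j\delta}{4}.$$

Thus $a_{j+1}-a_j=64\eta$. The hubs overtake each other along the sequence $a_0,a_1,a_2,\ldots$. When one hub reaches $a_j$, the other side reads this value and closes a loop worth exactly $a_{j+1}$. Much better loops are available, but each is hidden behind a chain that takes several iterations to switch. Before such a chain finishes switching, the side is overtaken and its chains are reset.

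We describe networks of average nodes by formulas. A formula $y=\sum_i\alpha_iy_i+\beta$, with non-negative coefficients of sum at most 1, denotes an acyclic network with root $y$. It leads to $y_i$ with probability $\alpha_i$, to the 1-sink with probability $\beta$, and otherwise to the 0-sink. If there are $O(1)$ coefficients, all multiples of $2^{-b}$, then $O(b)$ average nodes suffice, by following their binary expansions [11]. We use the same symbol for a node and for its value under the current strategy.

### 2.1 A Decoder

For $0\le N<2^m$, write $N\delta=\sum_{l=1}^mN_l2^{-l}$ with $N_l\in\{0,1\}$, and set $N_0=1$. *Cell $N$* is the open interval $(N\delta,(N+1)\delta)$.

Let $c\in(0,\delta)$ be a multiple of $\delta/8$. The decoder $D(c)$ is an acyclic network with three terminals: the two sinks, and an input of value $t\in[0,1]$. It consists of

$$f_0=\frac t2+\frac c4,\qquad g_0=\frac38,$$

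and, for $0\le l<m$,

$$M_l=\max(f_l,g_l),\qquad f_{l+1}=\frac{M_l}2,\qquad g_{l+1}=\frac{f_l+g_l}4+8^{-l-2}.$$

A single chain of $O(m)$ average nodes supplies all the required powers of $1/2$. Each level then needs $O(1)$ further nodes, so the decoder has $O(m)$ nodes.

Let $x=2t-1+c$. Let $\pi_N$ be the strategy in which $M_l$ chooses $f_l$ if $N_l=N_{l+1}$, and $g_l$ otherwise. We show that under $\pi_N$ the slope of $f_l-g_l$ reveals the bit $N_l$, and that the decoder follows $x$ into the next cell in one iteration.

**Lemma 3** *Suppose that the decoder uses $\pi_N$. Let $\varepsilon_l=2N_l-1$, and let $\mu_l$ be the midpoint of the dyadic interval of length $2^{-l}$ that contains cell $N$.*

*(i) For every input and $0\le l\le m$, we have $f_l-g_l=\varepsilon_l4^{-l-1}(x-\mu_l)$.*

*(ii) If $x$ is in cell $N$, the only greedy choice is $\pi_N$. If $N+1<2^m$ and $x$ is in cell $N+1$, the only greedy choice is $\pi_{N+1}$.*

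*Proof.* We have $f_0-g_0=(x-1/2)/4$, which is (i) for $l=0$. By the definition of $\pi_N$ and induction,

$$
\begin{aligned}
f_{l+1}-g_{l+1}&=\varepsilon_l\varepsilon_{l+1}\frac{f_l-g_l}{4}-8^{-l-2}\\
&=\varepsilon_{l+1}4^{-l-2}\left(x-\mu_l-\varepsilon_{l+1}2^{-l-2}\right).
\end{aligned}
$$

Since $\mu_{l+1}=\mu_l+\varepsilon_{l+1}2^{-l-2}$, this proves (i).

For $l<m$, the point $\mu_l$ is a multiple of $\delta$, and $x-\mu_l$ has sign $\varepsilon_{l+1}$ on cell $N$. So $f_l-g_l$ has sign $\varepsilon_l\varepsilon_{l+1}$ there, and the greedy choice is $\pi_N$.

Now let $N_i$ be the last zero among the bits of $N$. On cell $N+1$, the sign of $f_l-g_l$ is reversed exactly when $\mu_l=(N+1)\delta$, that is, for $l=i-1$. Adding 1 to $N$ flips the bits $N_i,\ldots,N_m$. Hence $\pi_{N+1}$ also differs from $\pi_N$ exactly at $M_{i-1}$. $\square$

### 2.2 The Game

We describe side $e\in\{0,1\}$. Its hub is called $h$, and the hub of the other side is called $t$.

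*Shared networks.* The side has six networks, each of $O(m)$ average nodes:

$$
\begin{aligned}
L&=(1-32\eta)t+\eta, &\qquad F&=(1-16\eta)t,\\
H&=(1-32\eta)t+2\eta, & R_0&=(1-2\eta)h+\eta,\\
J&=(1-31\eta)t+\eta, & R_1&=(1-2\eta)h+2\eta.
\end{aligned}
$$

*Decoders.* The side has two decoders $D(c^-)$ and $D(c^+)$, where

$$c^-=(1-e)\frac\delta2+\frac\delta8,\qquad c^+=c^-+\frac\delta8.$$

We distinguish their nodes by superscripts $-$ and $+$. Inside both decoders, the 0-sink, the 1-sink and the input are replaced by $L$, $H$ and $J$, respectively.

Note that $H=L+\eta$ and $J=L+\eta t$. So under any strategy, a decoder node that had value $w$ in Section 2.1 now has value $L+\eta w\in[L,H]$. Comparisons within a decoder are unchanged. Writing $x^\pm=2t-1+c^\pm$, we have

$$a_{2N+e-1}\le t\le a_{2N+e}\quad\Longrightarrow\quad x^-,x^+\in\left[N\delta+\tfrac\delta8,\ N\delta+\tfrac{3\delta}4\right]\subset\text{cell }N.\tag{1}$$

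*Signals.* For $1\le l\le m$ there are average nodes

$$q_l=\frac{g_l^++f_l^-}2,\qquad s_{l,1}=\frac{f_l^++g_l^-}2,\qquad s_{l,d+1}=\frac{s_{l,d}+q_l}2\quad(1\le d\le6).$$

We call the nodes $s_{l,d}$ *signals*. Their values are always in $[L,H]$. If both decoders use $\pi_N$, then Lemma 3(i) gives

$$s_{l,d}-q_l=2^{-d}\,\eta\,\varepsilon_l\,4^{-l-1}(x^+-x^-).$$

In that case, therefore,

$$s_{l,1}>\cdots>s_{l,7}\ \text{ if }N_l=1,\qquad s_{l,1}<\cdots<s_{l,7}\ \text{ if }N_l=0.\tag{2}$$

*Chains and selectors.* For $1\le l\le m$, let $z_{l,0}$ denote $R_1$, and add the max nodes

$$z_{l,d}=\max(z_{l,d-1},\,s_{l,d})\quad(1\le d\le7),\qquad y_l=\max(R_0,\,z_{l,7}).$$

The nodes $z_{l,1},\ldots,z_{l,7}$ form *chain $l$*, and $y_l$ is its *selector*. The chain is *open* if each $z_{l,d}$ chooses $z_{l,d-1}$. All its nodes then have value $R_1$.

*Hub.* Finally, let

$$W=\sum_{l=1}^m2^{-l}y_l+\delta\,\frac{R_0+R_e}2,\qquad h=\max(F,W).$$

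The network for $W$ is a path of at most $m+1$ average nodes. Since $R_1=R_0+\eta$,

$$y_l=R_{N_l}\text{ for all }l\quad\Longrightarrow\quad W=(1-2\eta)h+2\eta\,a_{2N+e}.\tag{3}$$

The game $G_m$ consists of the two sides and the sinks. Its start node is the hub of side 1. It has $O(m)$ nodes, and deleting the hubs leaves it acyclic.

The game is also stopping. Under any strategy, every node has a path to a sink or to a hub. A path leaving a hub can reach a hub again only through the root of a shared network, and each such root has a path of average nodes to a sink.

In the initial strategy $\sigma_0$, all decoders use $\pi_0$, all chain nodes choose their signals, all selectors choose $R_0$, and both hubs choose $W$.

### 2.3 Analysis of a Greedy Run

For $1\le p\le8$, we say that a side is in *state $(N,p)$* if both its decoders use $\pi_N$ and its other max nodes satisfy row $p$ of Table 1. Choices that the table does not mention are arbitrary and may be probabilistic.

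| $p$ | Chain $l$ | Selector $y_l$ chooses | Hub chooses |
|---|---|---|---|
| 1 | $z_{l,1}$ chooses $s_{l,1}$ | anything | $F$ |
| 2 | open if $N_l=1$; if $N_l=0$, $z_{l,d}$ chooses $s_{l,d}$ for all $d\ge2$ | $R_0$ | $F$ |
| 3 | open if $N_l=1$; if $N_l=0$, $z_{l,d}$ chooses $s_{l,d}$ for all $d\ge3$ | $z_{l,7}$ if $N_l=1$, else $R_0$ | $F$ |
| 4 to 8 | open if $N_l=1$; if $N_l=0$, $z_{l,d}$ chooses $s_{l,d}$ for all $d\ge p$ | $z_{l,7}$ if $N_l=1$, else $R_0$ | $W$ |

*Table 1: The states of a side.*

For $p\ge3$ the hypothesis of (3) holds. Consequently, if side $e$ is in state $(N,p)$, then

$$h=(1-16\eta)t\ \text{ if }p\le3,\qquad h=a_{2N+e}\ \text{ if }p\ge4.\tag{4}$$

We first follow one side through one iteration, and then put the two sides together.

**Lemma 4** *Suppose that side $e$ is in state $(N,p)$ under $\sigma$, and that $\sigma'$ is greedy for $\sigma$. Let $k=2N+e$.*

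*(i) Suppose that $p\le7$, $k\ge1$ and $a_{k-1}\le t\le a_k$. If $p\le2$, suppose also that $N\ge1$. Then the side is in state $(N,p+1)$ under $\sigma'$.*

*(ii) Suppose that $p=8$, $N+1<2^m$ and $t=a_{k+1}$. Then the side is in state $(N+1,1)$ under $\sigma'$.*

*Proof.* All values below are taken under $\sigma$. In both parts $t\ge1/2$, so

$$F-H=16\eta t-2\eta\ge6\eta.\tag{5}$$

We begin with (i). By (1) and Lemma 3(ii), the decoders keep $\pi_N$. We have $F<t\le a_k$, so (4) gives $h\ge F$. Since $R_0\ge h-\eta$, it follows from (5) that

$$R_1>R_0>H\ge s_{l,d}\qquad\text{for all }l,d.\tag{6}$$

We now check the three columns of Table 1.

*Chains.* Suppose first that $p=1$. Since $z_{l,1}$ chooses its signal, each $z_{l,d}$ with $d\ge 1$ is a convex combination of $s_{l,1},\ldots,s_{l,d}$. By (2), for $d\ge2$ we have $z_{l,d-1}>s_{l,d}$ if $N_l=1$, and $z_{l,d-1}<s_{l,d}$ if $N_l=0$. By (6), $z_{l,1}$ prefers $R_1$. So the chains satisfy row 2 under $\sigma'$.

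Suppose next that $p\ge2$. An open chain stays open, by (6). If $N_l=0$ and $d\ge p+1$, then $z_{l,d-1}=s_{l,d-1}<s_{l,d}$, so $z_{l,d}$ keeps its signal.

*Selectors.* If $p=1$, then $z_{l,7}\le H<R_0$, so every selector chooses $R_0$ under $\sigma'$. If $2\le p\le7$, then $z_{l,7}=R_1>R_0$ when $N_l=1$, and $z_{l,7}=s_{l,7}<R_0$ when $N_l=0$. These are the required choices.

*Hub.* If $p\le2$, then $y_l\le R_0$ for all $l$. Comparing with (3) for the counter value 0 gives $W\le(1-2\eta)h+2\eta a_e$. Since $N\ge1$,

$$h=F\ge a_{k-1}-16\eta>a_{k-2}\ge a_e.$$

Hence $W<F$, and the hub keeps $F$. If $p\ge3$, then $W=(1-2\eta)h+2\eta a_k$ by (3). This exceeds $F$, because $h\ge F$ and $a_k>F$. So the hub chooses $W$. This proves (i).

We turn to (ii). By (1), $x^-$ and $x^+$ are in cell $N+1$, so both decoders move to $\pi_{N+1}$. By (4), $h=a_k=t-64\eta$. Therefore

$$s_{l,1}\ge L\ge t-31\eta>h+2\eta\ge R_1,$$

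and every $z_{l,1}$ chooses its signal. Finally, $W$ is a convex combination of signals, $R_0$ and $R_1$, all of which are now at most $H$. By (5), $W<F$, so the hub chooses $F$. $\square$

We now prove Theorem 1. We claim that for $1\le j\le2^{m+1}-1$, under $\sigma_{4(j-1)}$, side $j\bmod2$ is in state $(\lfloor j/2\rfloor,4)$ and the other side is in state $(\lfloor(j-1)/2\rfloor,8)$. Call these the *leader* and the *follower*. The claim holds for $j=1$, by the choice of $\sigma_0$.

Suppose that it holds for some $j<2^{m+1}-1$. Table 2 shows the next four iterations. In each row, the hub values follow from (4).

| Iteration | Leader's $p$ | Leader's hub | Follower's $p$ | Follower's hub |
|---|---|---|---|---|
| $4j-4$ | 4 | $a_j$ | 8 | $a_{j-1}$ |
| $4j-3$ | 5 | $a_j$ | 1 | $(1-16\eta)a_j$ |
| $4j-2$ | 6 | $a_j$ | 2 | $(1-16\eta)a_j$ |
| $4j-1$ | 7 | $a_j$ | 3 | $(1-16\eta)a_j$ |
| $4j$ | 8 | $a_j$ | 4 | $a_{j+1}$ |

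*Table 2: One side overtakes the other.*

Each row follows from the previous one by Lemma 4. The leader has $k=j$, and in the first four rows its input $t$ is in $[a_{j-1},a_j]$, so part (i) applies to it. The follower's input is $a_j$ throughout. In the first row it has $k=j-1$, so part (ii) applies and increases its $N$ by 1. In the next three rows it has $k=j+1$ and $N\ge1$, so part (i) applies. The last row is the claim for $j+1$.

It follows that for $i\le8(2^m-1)$, both hubs have value at most $a_{\lfloor i/4\rfloor+1}$ under $\sigma_i$. The start node first reaches $a_{2^{m+1}-1}=1-\delta/4$ at $i=8(2^m-1)$. This proves part (i) of the theorem.

For $i\le2^{m+1}$, the value of the start node is at most $5/8+\delta/4$. This is below the optimal value by at least $3/8-\delta/2\ge1/4$, which proves part (ii). $\square$

Theorem 1 allows arbitrary tie-breaking, so it survives a slight discount.

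**Corollary 1** *From a suitable initial policy, Howard's algorithm takes $2^{\Omega(n)}$ iterations on a discounted Markov decision process with $n$ states, at most two actions per state, rewards in $\{0,1\}$, transition probabilities in $\{0,\frac12,1\}$ and discount factor $1-8^{-n}$. Given as a list of transitions, the process has encoding length $O(n\log n)$.*

*Proof.* Take the $n$ nodes of $G_m$ as states. The 1-sink pays 1 and moves to the 0-sink, which is absorbing. All other rewards are 0.

Fix a pure strategy. By Lemma 2, distinct undiscounted values differ by at least $2^{-n}$, while discounting lowers each value by at most $8^{-n}n2^n<2^{-n}$. So discounting preserves every strict comparison, and Howard's algorithm follows a greedy run of $G_m$. It can stop only at a strategy that is greedy for itself, and such a strategy is optimal in $G_m$. $\square$

### 2.4 The Converge From Below Algorithm

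On a game without min nodes, Converge From Below finds the optimal values during its initialization. However, the completion step cannot pass information through a min node, even one whose choice is trivial. We use this to make the algorithm follow a greedy run of $G_m$.

**Theorem 2** *For every $m\ge2$ there is a stopping SSG with $O(m)$ nodes, two of which meet every cycle, on which Converge From Below takes more than $8(2^m-1)$ iterations. During the first $2^{m+1}$ iterations, its value for the start node is at least $1/4$ below the optimal value.*

A *buffer* leading to a node $y$ is a min node whose children are $y$ and the 1-sink. We obtain $G'_m$ from $G_m$ in two steps. First, for each max node $y$, we redirect all edges entering $y$ to a new buffer leading to $y$. Second, at each max node we subdivide the outgoing edge that is not in $\sigma_0$ by another buffer. The start node is the buffer leading to the hub of side 1.

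The new game is stopping, has $O(m)$ nodes, and its hubs meet every cycle. No value exceeds 1, so in a stable vector a buffer has the value of the node it leads to. Thus the old nodes keep their optimal values. Likewise, when the max nodes must follow $\sigma$, the vector $\bar x$ computed by the algorithm is $\bar v_\sigma$, extended to the buffers in this way.

We first show that the first iteration uses $\sigma_0$. Initially all buffers have value 0, so at each max node the child outside $\sigma_0$ has value 0. The child in $\sigma_0$ is one of $f_l^\pm$, $g_l^\pm$, $s_{l,d}$, $R_0$ and $W$. Each of these has a path to the 1-sink that uses only average nodes and passes through $L$, $H$, $J$ or $R_0$. Its initial value is therefore positive.

We next show that if an iteration uses $\sigma$, then the following one uses a strategy that is greedy for $\sigma$. In $G'_m$, every parent of a max node is a buffer. So the values of the average nodes are determined by those of the buffers, and the completion step changes $\bar x$ only at max nodes. In particular, the children of every max node keep their values from $\bar v_\sigma$, and the next strategy is chosen by comparing these.

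Hence iteration $i+1$ uses the strategy $\sigma_i$ of a greedy run, and leaves the start node with its value under $\sigma_i$. The bounds on this value in Section 2.3 give both assertions. $\square$

Converge From Below halts within $2^{O(n)}$ iterations [4], and the Hoffman-Karp algorithm never repeats a strategy. So the worst case of each algorithm is $2^{\Theta(n)}$ iterations.

## 3 Upper Bounds for One-Player Games

In this section $G$ is a one-player game with $n$ nodes, $r$ of them average nodes. The Hoffman-Karp algorithm visits $\sigma_0,\ldots,\sigma_K$, where $\sigma_K$ is the first optimal strategy. We abbreviate $\bar v_{\sigma_i}$ and $Q_{\sigma_i}$ to $\bar v_i$ and $Q_i$.

### 3.1 The Number of Average Nodes

In $G_m$, coins serve two purposes: they make the improvements small, and they make the game last long. We show that a long run needs both, and that one determinant limits the two together. This gives a square-root improvement on the bound of [1] for one-player games.

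**Theorem 3** *On a one-player game, $K\le1+n\sqrt{6(r+1)}\;2^{r/2}$. Consequently $K=O(n2^{n/3})$.*

Let $\Delta_i=\det(I-Q_i)$. For $i<K$, some max node $y$ switches to a child $y'$ with $v_i(y')>v_i(y)$. By Lemmas 1 and 2,

$$v_{i+1}(y)-v_i(y)\ \ge\ v_i(y')-v_i(y)\ \ge\ \frac1{2^r\Delta_i}\ \ge\ 2^{-r}.\tag{7}$$

We next show that $\Delta_i$ is small late in the run. Fix $1\le i\le K$. Lemma 1 with $\pi=\sigma_i$ gives $\bar v_i-\bar v_{j+1}\le Q_i(\bar v_i-\bar v_j)$ for $j<i$. Therefore

$$\bar v_i-\bar v_{i-1}\le Q_i^{\,i-1}(\bar v_i-\bar v_0).$$

Let $T=\lceil2n/\Delta_i\rceil\le3n/\Delta_i$. By Lemma 2 and Markov's inequality, every row sum of $Q_i^{\,T}$ is at most $1/2$. So every entry on the right is at most $2^{-\lfloor(i-1)/T\rfloor}$. By (7), some entry on the left is at least $2^{-r}$. Hence

$$i\le(r+1)T\le\frac{3n(r+1)}{\Delta_i}.$$

Substituting this in (7), the step from $\sigma_i$ to $\sigma_{i+1}$ increases the sum of all values by at least $i/(3n(r+1)2^r)$. This sum stays in $[0,n]$, so

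$$\frac{K(K-1)}2\le3n^2(r+1)2^r.$$

The first bound follows. Also $K\le2^{n-r}$, since no strategy is repeated. Multiplying this by $K^2=O(n^32^r)$ gives $K^3=O(n^32^n)$. $\square$

### 3.2 When One Node Meets Every Cycle

Finally, we show that the two hubs of Theorem 1 cannot be replaced by one. The comparison with Newton's method used here is due to Madani [12], and the closing estimate is Radzik's [16]. We include a proof only to have the statement in the present model.

**Proposition 1** *If one node $o$ meets every cycle of a one-player game, then $K=O(n^2)$.*

Put $\sigma_i=\sigma_K$ for $i>K$, and let $t_i=v_i(o)$. Redirect the edges entering $o$ to a new sink of value $t$, obtaining an acyclic game $G(t)$. Let $u^\sigma_y(t)$ be the value of node $y$ in $G(t)$ under $\sigma$, minus $t$. This is an affine function of $t$, and $u^{\sigma_i}_y(t_i)=v_i(y)-t_i$. Let $\phi(t)=\max_\sigma u_o^\sigma(t)$, so that $\phi(t_i)\ge0$.

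Fix $i$, and let $\pi$ be an optimal pure strategy of $G(t_i)$. Let $\lambda>0$ be the probability that $\pi$ leads from $o$ to one of the two original sinks. Then $u_o^\pi$ has slope $-\lambda$. We claim that either $K\le i+n$, or

$$t_{i+2n}-t_i\ge\phi(t_i)/\lambda>0.\tag{8}$$

If $t_{i+n}=t_i$, then $n$ iterations take place in the fixed acyclic game $G(t_i)$. By Lemma 1 they solve it, so $\bar v_{i+n}$ is stable and $K\le i+n$. This case includes $\phi(t_i)=0$, since $t_i$ is then the optimal value of $o$.

Otherwise, for $j\ge i+n$ define

$$E_j(y)=\frac{u_y^\pi(t_i)-u_y^{\sigma_j}(t_j)}{t_j-t_i}.$$

For any $\sigma$, the function $u_y^\pi(t_i)-u_y^\sigma(t)$ is affine in $t$ and non-negative at $t_i$. Its ratio to $t-t_i$ is therefore non-increasing for $t>t_i$. Let $P$ be the transition matrix of $\pi$ in the acyclic game. For a non-sink node $y$, this observation and Lemma 1 applied to $G(t_j)$ give

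$$E_{j+1}(y)\le\frac{u_y^\pi(t_i)-u_y^{\sigma_{j+1}}(t_j)}{t_j-t_i}\le\sum_{y'}P(y,y')E_j(y').$$

Now $E_j$ is 1 at the original sinks and 0 at the new one. Applying the inequality $n$ times gives $E_{i+2n}(o)\le\lambda$, which is (8).

Let $\phi_k$ and $\lambda_k$ be the values of $\phi(t_i)$ and $\lambda$ for $i=2nk$. Evaluate the optimal strategy of $G(t_{2n(k+1)})$ at $t_{2nk}$. As long as (8) holds, this gives

$$\phi_k\ge\phi_{k+1}+\lambda_{k+1}\left(t_{2n(k+1)}-t_{2nk}\right)\ge\phi_{k+1}+\lambda_{k+1}\frac{\phi_k}{\lambda_k}.$$

So $\phi_{k+1}/\phi_k+\lambda_{k+1}/\lambda_k\le1$, and the product $\phi_k\lambda_k$ decreases by a factor of at least 4.

The coefficients of $u_o^\pi$ are multiples of $2^{-n}$, and $t_i$ has denominator at most $2^n$ by Lemma 2. Hence a positive product $\phi_k\lambda_k$ lies in $[8^{-n},1]$. There are thus $O(n)$ blocks of $2n$ iterations. $\square$

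## 4 Conclusions

The Converge From Below and Hoffman-Karp algorithms both take $2^{\Theta(n)}$ iterations in the worst case, even when two nodes meet every cycle. We have not determined the constants in the exponents. In particular, we do not know whether the exponent $r/2$ in Theorem 3 is optimal.

Both proofs in Section 3 use the absence of min nodes, and we do not know whether either bound holds for two players. Our lower bounds rely on all max nodes switching together, so they do not apply to the randomized algorithm of [4].

## References

[1] Auger, D., X. Badin de Montjoye and Y. Strozecki. A generic strategy improvement method for simple stochastic games, *Proc. MFCS*, 2021. arXiv:2102.04922.

[2] Auger, D., P. Coucheney and Y. Strozecki. Finding optimal strategies of almost acyclic simple stochastic games, *Proc. TAMC*, 2014. arXiv:1402.0471.

[3] Condon, A. The complexity of stochastic games, *Information and Computation* 96(2):203-224, 1992.

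[4] Condon, A. On algorithms for simple stochastic games, *Advances in Computational Complexity Theory*, DIMACS Series 13, AMS, 1993.

[5] Fearnley, J. Exponential lower bounds for policy iteration, *Proc. ICALP*, 2010.

[6] Fearnley, J. and R. Savani. The complexity of all-switches strategy improvement, *Proc. SODA*, 2016. arXiv:1507.04500.

[7] Friedmann, O. An exponential lower bound for the latest deterministic strategy iteration algorithms, *Logical Methods in Computer Science* 7(3), 2011.

[8] Hoffman, A. and R. Karp. On nonterminating stochastic games, *Management Science* 12:359-370, 1966.

[9] Hollanders, R., J.-C. Delvenne and R. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes, *Proc. IEEE CDC*, 2012.

[10] Howard, R. *Dynamic Programming and Markov Processes*, MIT Press, 1960.

[11] Knuth, D. and A. Yao. The complexity of nonuniform random number generation, *Algorithms and Complexity: New Directions and Recent Results*, Academic Press, 1976.

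[12] Madani, O. On policy iteration as a Newton's method and polynomial policy iteration algorithms, *Proc. AAAI*, 2002.

[13] Melekopoglou, M. and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes, *ORSA Journal on Computing* 6(2):188-192, 1994.

[14] Mukherjee, D. and S. Kalyanakrishnan. Howard's policy iteration is subexponential for deterministic Markov decision problems with rewards of fixed bit-size and arbitrary discount factor, *Proc. ICAPS*, 2025.

[15] OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time, preprint, github.com/openai/math, 2026.

[16] Radzik, T. Newton's method for fractional combinatorial optimization, *Proc. FOCS*, 1992.

[17] Zhong, H. and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy, arXiv:2609.40147, 2026.

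[18] Zwick, U. and M. Paterson. The complexity of mean payoff games on graphs, *Theoretical Computer Science* 158:343-359, 1996.
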